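# A SHORT PROOF OF EXACT RECOVERY IN HUBER CONTINUATION FOR LINEAR PROGRAMS WITH UNIT BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a feasible linear program with unit bounds and a constraint matrix of full row rank. Madsen, Nielsen, and Pınar showed that a minimizer of the Huber smoothing of its $\ell_1$ dual yields exact primal and dual solutions once the smoothing parameter is small enough. We prove this theorem by rounding one minimizer: $n$ of its small residuals are set to zero, and a one-line estimate shows that the result is optimal. The proof uses no path following, no Lagrange multipliers, and no form of Farkas' lemma. It also gives the best threshold that is valid for all feasible right-hand sides. A bound on the number of smooth problems solved by the continuation algorithm follows, provided that the parameter decreases geometrically and a specified direction is used when the linear system is singular.

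**Key words.** linear programming, Huber function, continuation methods, $\ell_1$ optimization, exact regularization

**AMS subject classifications.** 90C05, 65K05

## 1. Introduction.

This paper gives an elementary proof of the theorem behind the continuation algorithm of Madsen, Nielsen, and Pınar [7]. The dual of a linear program with variables in $[-1,1]$ is an unconstrained $\ell_1$ problem with an added linear term. Replacing each absolute value by a Huber function with parameter $\gamma>0$ gives a smooth problem. The main result of [7], stated there as Theorems 1 and 4, is that for a feasible program with independent equations the following properties hold for all small $\gamma$.

(P1) The sign vector of the smooth minimizers does not depend on $\gamma$, and one minimizer determines the solution sets for all smaller parameters by an explicit formula.

(P2) At parameter zero the same formula gives solutions of the $\ell_1$ problem.

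(P3) The scaled and truncated residuals of any smooth minimizer solve the linear program.

We know of two earlier routes to these properties. The first, taken in [7], analyzes the solution set for fixed $\gamma$, continues it along piecewise-linear paths, and passes to the limit on the last piece.

The second is the shorter one. The Huber problem is dual to a quadratic perturbation of the linear program, and small perturbations are exact by a theorem of Mangasarian and Meyer [8]. Li and Swetits [5] take this route for $\ell_1$ estimation, and Pınar [9] relates [7] to quadratic penalties and least-norm solutions. Exactness is proved either from a Lagrange multiplier of an auxiliary problem on the optimal set [8, 3], or by testing the least-norm solution against the vertices of the feasible polytope, as done by González-Sanz and Nutz [4]. In both cases, the return to the Huber and $\ell_1$ problems uses the duality theory of linear and quadratic programming.

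The proof below needs no auxiliary problem, no vertex description of the polytope, and no duality theorem. We take a minimizer at which $n$ independent residuals are at most $\gamma$ in size and set them to zero. For small $\gamma$ the resulting point satisfies complementary slackness, and the segment between the two points supplies minimizers for all smaller parameters. Beyond linear algebra and calculus, we use only the fact that a continuous function attains its minimum on a compact set. The existence of the smooth minimizers, which [7] takes for granted, and strong duality are proved along the way.

The ingredients have precedents. Lemma 1 is the usual weak duality inequality with its case of equality. The move in Lemma 2 is the one Madsen and Nielsen [6] use to obtain a minimizer whose active columns have full rank. It is recalled in [7, §2] but is not used there to prove Theorems 1 and 4. Lemma 3 follows the familiar principle that approximate complementary slackness carries exact information when the error is small; see Bertsekas [1] for networks and Tardos [10] for general matrices. Our contribution is to observe that these steps alone give the whole theorem, with a threshold that is sharp when the right-hand side is allowed to vary. For a fixed polytope the exact threshold is found in [4]. For $0/1$ polytopes, Friedlander [2] expresses it as a ratio of cost to $\ell_1$ length, which is also the form of our constant.

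We study a fixed smooth problem in §2 and prove the main theorem in §3. The stopping test of the algorithm is treated in §4.

**1.1. Preliminaries.** We mostly keep the notation of [7]. The linear program is

[NormLP]
$$\text{maximize } c^Ty\quad\text{subject to } Ay=b,\quad y\in[-1,1]^m,$$

where $A\in\mathbb R^{n\times m}$ has columns $a_1,\dots,a_m$. Throughout, [NormLP] is feasible and, as in [7], $A$ has rank $n$. With the residual $r(x)=A^Tx-c$, the dual problem is

[AL1]
$$\text{minimize } G(x)=\|r(x)\|_1+b^Tx.$$

For $\gamma\ge0$ put

$$\rho_\gamma(u)=\max_{|v|\le1}\Big(-uv-\frac\gamma2v^2\Big),\qquad G_\gamma(x)=\sum_{i=1}^m\rho_\gamma(r_i(x))+b^Tx, \tag{1}$$

and let $M_\gamma$ be the set of minimizers of $G_\gamma$. Thus $G_0=G$, and $M_0$ is the full solution set of [AL1]. For $\gamma>0$, $\rho_\gamma$ is the Huber function: it equals $u^2/(2\gamma)$ if $|u|\le\gamma$ and $|u|-\gamma/2$ if $|u|\ge\gamma$.

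For a sign vector $\mathbf s\in\{-1,0,1\}^m$ let $W_{\mathbf s}=\operatorname{diag}(1-s_i^2)$, let $\mathcal N_{\mathbf s}$ be the null space of $W_{\mathbf s}A^T$, and for $\gamma\ge 0$ let

$$\mathcal C_{\mathbf s}^\gamma=\{x:\ |r_i(x)|\le\gamma\text{ if }s_i=0,\quad s_ir_i(x)\ge\gamma\text{ if }s_i\ne0\}. \tag{2}$$

For $\gamma>0$ the sign vector $\mathbf s^\gamma(x)$ has $i$th entry $0$ if $|r_i(x)|<\gamma$ and $\operatorname{sign}r_i(x)$ otherwise. Let $y_\gamma(x)$ be the vector $-r(x)/\gamma$ with its entries truncated to $[-1,1]$. Then $G_\gamma$ is continuously differentiable, and with $\mathbf s=\mathbf s^\gamma(x)$,

$$y_\gamma(x)=-\Big(\frac1\gamma W_{\mathbf s}r(x)+\mathbf s\Big),\qquad G_\gamma'(x)=b-Ay_\gamma(x). \tag{3}$$

## 2. Minimizers of $G_\gamma$.

For $y\in[-1,1]^m$ and $\gamma\ge0$ define

$$S_\gamma(y)=\{x:\ r_i(x)=-\gamma y_i\text{ if }|y_i|<1,\quad -y_ir_i(x)\ge\gamma\text{ if }|y_i|=1\}. \tag{4}$$

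For fixed $y$ these conditions are linear in the pair $(x,\gamma)$. At $\gamma=0$ they express complementary slackness. For $\gamma>0$ they spell out the truncation, so that

$$x\in S_\gamma(y)\iff y_\gamma(x)=y. \tag{5}$$

In that case $y$ determines $\mathbf s^\gamma(x)$, whose $i$th entry is $-y_i$ if $|y_i|=1$ and $0$ otherwise.

LEMMA 1. *Let $y$ be feasible in* [NormLP] *and let $\gamma\ge0$. Then for all $x$,*

$$G_\gamma(x)\ge c^Ty-\frac\gamma2\|y\|_2^2, \tag{6}$$

*with equality if and only if $x\in S_\gamma(y)$. Hence $M_\gamma=S_\gamma(y)$ whenever $S_\gamma(y)\neq\emptyset$, and $y$ solves* [NormLP] *whenever $S_0(y)\ne\emptyset$.*

*Proof.* By (1), $\rho_\gamma(r_i)\ge-r_iy_i-\gamma y_i^2/2$. Summing and using $Ay=b$ gives (6). The function maximized in (1) is concave, with derivative $-r_i-\gamma y_i$ at $v=y_i$. So equality holds in the $i$th term exactly when this derivative is zero if $|y_i|<1$, or its product with $y_i$ is nonnegative if $|y_i|=1$. These are the conditions (4). Finally, if $x\in S_0(y)$, then $c^Ty=G(x)\ge c^Ty'$ for every feasible $y'$. □

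COROLLARY 1. *Let $\gamma>0$. Then $y_\gamma(x)$ and $\mathbf s^\gamma(x)$ are the same for all $x\in M_\gamma$, and $y_\gamma(x)$ is feasible for such $x$.*

*Proof.* If $x\in M_\gamma$, then $y=y_\gamma(x)$ is feasible by (3), and $x\in S_\gamma(y)$. Thus $M_\gamma=S_\gamma(y)$, and (5) applies to every minimizer. □

We denote these common values by $y_\gamma$ and $\mathbf s^\gamma$.

A *basis* is a set $B$ of $n$ indices whose columns form a nonsingular matrix $A_B$. For fixed $\gamma>0$, call an index $i$ *active* at $x$ if $|r_i(x)|\le\gamma$, and call $x$ *basic* if its active indices include a basis.

LEMMA 2. *Let $\gamma>0$. For every $x$ there is a basic point $\hat x$ with $G_\gamma(\hat x)\le G_\gamma(x)$ at which all indices active at $x$ remain active. Moreover, $G_\gamma$ has a basic minimizer.*

*Proof.* If $x$ is not basic, choose $h\ne0$ orthogonal to the active columns. Let $\mathbf s=\mathbf s^\gamma(x)$ and

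$$I=\{\alpha\in\mathbb R:\ s_ir_i(x+\alpha h)\ge\gamma\text{ for all }i\text{ inactive at }x\}.$$

This is a closed interval containing $0$, and $I\ne\mathbb R$ because $A^Th\ne0$. On $I$ the function $G_\gamma(x+\alpha h)$ is affine, and it is bounded below by (6). It therefore attains its minimum over $I$ at a finite endpoint. There the old active residuals are unchanged and a new index is active. Repeating this move leads to $\hat x$.

The basic points form a finite union of parallelepipeds, one for each basis. Hence $G_\gamma$ attains a minimum among them, and by the first part this minimum is global. □

## 3. The passage from $G_\gamma$ to $G$ and [NormLP].

For a basis $B$ let $z_B$ be the point with $r_j(z_B)=0$ for all $j\in B$. Define

$$\gamma_*=\min\left\{\frac{|r_i(z_B)|}{1+\|A_B^{-1}a_i\|_1}:\ B\text{ a basis},\ r_i(z_B)\ne0\right\}, \tag{7}$$

with $\min\emptyset=\infty$. The set is finite, so $\gamma_*>0$. Note that $\gamma_*$ does not involve $b$.

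LEMMA 3. *Let $0<\gamma<\gamma_*$, and let $B$ be a basis of indices active at $x$. If $r_i(z_B)\ne0$, then $r_i(x)$ has the same sign and $|r_i(x)|>\gamma$. In particular, $z_B\in\mathcal C^0_{\mathbf s}$ for $\mathbf s=\mathbf s^\gamma(x)$.*

*Proof.* With $\lambda=A_B^{-1}a_i$ we have

$$r_i(x)-r_i(z_B)=\lambda^TA_B^T(x-z_B)=\sum_{j\in B}\lambda_jr_j(x). \tag{8}$$

The right side is at most $\gamma\|\lambda\|_1$ in absolute value, while $|r_i(z_B)|>\gamma+\gamma\|\lambda\|_1$ by (7). □

We can now prove the main theorem.

THEOREM 1. *Let* [NormLP] *be feasible and let $A$ have rank $n$.*

(a) *The sign vector $\mathbf s^\gamma$ is constant for $0<\gamma<\gamma_*$.*

(b) *Let $\gamma_0>0$ be any number such that $\mathbf s^\gamma$ has a constant value $\mathbf s$ on $(0,\gamma_0]$. Then $y_\gamma$ is constant on $(0,\gamma_0]$ and solves* [NormLP]*, and $G$ attains the minimum value $c^Ty_\gamma$. The system*

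$$(AW_{\mathbf s}A^T)d=A\mathbf s+b \tag{9}$$

*is consistent. For every solution $d$, every $\gamma\in(0,\gamma_0]$, and every $x_\gamma\in M_\gamma$,*

$$M_{\gamma-\delta}=(x_\gamma+\delta d+\mathcal N_{\mathbf s})\cap\mathcal C_{\mathbf s}^{\gamma-\delta},\qquad0\le\delta\le\gamma. \tag{10}$$

*In particular, $(x_\gamma+\gamma d+\mathcal N_{\mathbf s})\cap\mathcal C^0_{\mathbf s}$ is the solution set of* [AL1].

*Proof.* Call $\gamma>0$ *exact* if $\mathcal C^0_{\mathbf s^\gamma}\ne\emptyset$. By Lemmas 2 and 3, every $\gamma\in(0,\gamma_*)$ is exact.

Let $\gamma$ be exact and write $\mathbf s=\mathbf s^\gamma$, $y=y_\gamma$. Take $z\in\mathcal C^0_{\mathbf s}=S_0(y)$ and $x_\gamma\in M_\gamma=S_\gamma(y)$. Since (4) is linear in $(x,\gamma)$, the point $z+(t/\gamma)(x_\gamma-z)$ lies in $S_t(y)$ for $0\le t\le\gamma$. By Lemma 1, $y$ solves [NormLP], $G(z)=c^Ty$, and

$$M_t=S_t(y),\qquad0\le t\le\gamma. \tag{11}$$

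By (5), $y_t=y$ and $\mathbf s^t=\mathbf s$ for $0<t\le\gamma$. This proves (a).

Exactness depends only on the sign vector, and small parameters are exact. So in (b) every $\gamma\in(0,\gamma_0]$ is exact, and it remains only to rewrite (11) in terms of $d$. Put $W=W_{\mathbf s}$ and $d_0=(z-x_\gamma)/\gamma$. From $Wr(z)=0$ and $Wr(x_\gamma)=-\gamma Wy$ we get

$$WA^Td_0=Wy=y+\mathbf s.$$

Multiplication by $A$ shows that $d_0$ solves (9). The null space of $AWA^T=(WA^T)^T(WA^T)$ is $\mathcal N_{\mathbf s}$, so every solution $d$ satisfies $WA^Td=Wy$. Therefore

$$x_\gamma+\delta d+\mathcal N_{\mathbf s}=\{x:\ Wr(x)=-(\gamma-\delta)Wy\}.$$

By (2) and (4), the intersection of this set with $\mathcal C_{\mathbf s}^{\gamma-\delta}$ is $S_{\gamma-\delta}(y)$. Now (11) gives (10). □

One convention differs from [7]. There the set $\mathcal C^\gamma_{\mathbf s}$ is obtained by making the inequalities $s_ir_i(x)\ge\gamma$ in (2) strict and then taking the closure. The result is either empty or equal to (2). It is thus always contained in (2), and Theorem 4 of [7] follows from part (b).

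To obtain Theorem 1 of [7] in its original wording, take any $\gamma_0\in(0,\gamma_*)$. If $0<\gamma\le\gamma_0$ and $t$ is slightly larger than $\gamma$, a point of $M_t=S_t(y)$ has $s_ir_i\ge t>\gamma$ for $s_i\ne0$ and $|r_i|=t|y_i|\le\gamma$ for $s_i=0$. So the two definitions agree in this range.

The remaining results of this section concern the size of the threshold. The first shows that no constant larger than $\gamma_*$ works for all $b$.

THEOREM 2. *Fix $c$ and a matrix $A$ of rank $n$, and let $\gamma>\gamma_*$. Then there is a vector $b$ for which* [NormLP] *is feasible and $y_\gamma$ is not optimal.*

*Proof.* Let $B$ and $i$ attain the minimum in (7), and put $\lambda=A_B^{-1}a_i$ and $\sigma=\operatorname{sign}r_i(z_B)$. Define $x$ by $r_j(x)=-\sigma\gamma_*\operatorname{sign}\lambda_j$ for $j\in B$. Then (8) gives $r_i(x)=\sigma\gamma_*$.

Set $y=y_\gamma(x)$ and $b=Ay$. By (3) and the convexity of $G_\gamma$, we have $x\in M_\gamma$, so $y=y_\gamma$. Since $|y_j|<1$ for $j\in B\cup\{i\}$, a point of $S_0(y)$ would equal $z_B$ and have $r_i=0$. Hence $S_0(y)$ is empty. The minimum of $G$ is attained and equals the optimal value of [NormLP] by Theorem 1, and it exceeds $c^Ty$ by Lemma 1. □

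COROLLARY 2. *Suppose that $A$ and $c$ are integral and that all $n\times n$ minors of $A$ are at most $\Delta$ in absolute value. Then, for every feasible real $b$, the conclusions of Theorem* 1(b) *hold with any positive $\gamma_0<1/((n+1)\Delta)$.*

*Proof.* Multiply the numerator and denominator in (7) by $|\det A_B|$. By Cramer's rule the numerator becomes a positive integer, and the denominator becomes a sum of $n+1$ terms, each at most $\Delta$. Thus $\gamma_*\ge1/((n+1)\Delta)$. □

## 4. Termination of the algorithm.

One pass of the algorithm in [7, §4] computes a minimizer $x_\gamma$ and a solution $d$ of (9) with $\mathbf s=\mathbf s^\gamma$. Such a solution exists for every $\gamma>0$, since by (3) the vector $A\mathbf s+b$ lies in the range of $AW_{\mathbf s}$, which is the range of $AW_{\mathbf s}A^T$. The algorithm stops if $z=x_\gamma+\gamma d$ satisfies

$$G(z)=c^Ty_\gamma,\qquad r_i(z)=0\ \text{ for }i\text{ active at }x_\gamma,\qquad s_ir_i(z)\ge0\ \text{ for all other }i. \tag{12}$$

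Otherwise $\gamma$ is replaced by a number in $(0,\theta\gamma]$, where $\theta<1$ is fixed.

When (9) is singular, [7] leaves the choice of $d$ open, and termination does not hold for every choice. For example, let

$$a_1=(1,0)^T,\quad a_2=(6,1)^T,\quad c=0,\quad b=(-13/2,-1)^T.$$

For every $\gamma>0$ the point $x_\gamma=\gamma(1/2,-1)^T$ is a minimizer, with $\mathbf s=(0,1)^T$. The solutions of (9) are $d=(-1/2,\tau)^T$. From any minimizer they lead to $z=(0,\xi)^T$ with $\xi$ arbitrary, and the gap $G(z)-c^Ty_\gamma=|\xi|-\xi$ is positive when $\xi<0$. At the minimizer displayed, even the minimum norm solution $\tau=0$ fails for every $\gamma$.

We therefore fix the choice as follows.

*Rounding rule.* Apply the moves of Lemma 2 to $x_\gamma$, and let $B$ be a basis of active indices at the resulting point $\hat x$. Use $d=(z_B-x_\gamma)/\gamma$ if this vector solves (9), and any solution otherwise.

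The rule takes at most $n$ moves, because each move raises the rank of the active columns. It does not alter the algorithm when (9) is nonsingular.

THEOREM 3. *Let* [NormLP] *be feasible and let $A$ have rank $n$. With the rounding rule, the algorithm stops no later than the first pass with $\gamma<\gamma_*$, and then $y_\gamma$ solves* [NormLP] *and $z$ solves* [AL1]*. If $\bar\gamma$ is the initial parameter and $k\geq0$ is an integer with $\theta^k\bar\gamma<\gamma_*$, at most $k+1$ smooth problems are solved.*

*Proof.* By (6), the equality in (12) implies that $y_\gamma$ and $z$ are optimal. Now let $\gamma<\gamma_*$. The point $\hat x$ is a minimizer, so its sign vector is $\mathbf s$, and Lemma 3 gives $z_B\in\mathcal C^0_{\mathbf s}=S_0(y_\gamma)$. As shown in the proof of Theorem 1, $(z_B-x_\gamma)/\gamma$ solves (9). Thus $z=z_B$, and the first and third conditions in (12) hold. An index active at $x_\gamma$ is active at $\hat x$, so Lemma 3 also gives the second. □

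Theorem 5 of [7] combines such a count with the finiteness of the Newton method of [6] for a single smooth problem. That is a separate result, which we neither use nor reprove. Theorem 3 holds for any method that returns an exact minimizer.

## 5. Summary.

For a feasible linear program with unit bounds and independent equations, we derived the exact recovery theorem of [7] from weak duality, the existence of a basic minimizer, and the identity (8). The argument describes the whole solution set of the $\ell_1$ problem and gives the sharp threshold (7), uniform in the right-hand side. It also supplies a choice of direction under which the stopping test is met as soon as the parameter falls below that threshold.
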